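# Conjugate and robust generalised Bayes for natural exponential families: uniqueness, existence and cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Several robust Bayesian methods, including a recent amortised method for simulation-based inference, have Gaussian posteriors because weighted score matching is quadratic in the natural parameter of an exponential family. We study all losses that are convex quadratics in this parameter and exactly Fisher consistent on a fixed parameter region, allowing arbitrary dependence on the sample. After conditioning on the sufficient statistic, each is a weighted score-matching loss in a weak sense. Such a loss exists for some sample size if and only if some convolution power of the law of the statistic is non-singular, which excludes every discrete model. Whenever one exists, bounded losses on pooled observations approach full efficiency as the pool grows. At a fixed sample size, bounded and well-conditioned losses approach full efficiency if and only if the family is of Gaussian–Wishart type over a Euclidean Jordan algebra. Finally, for a scalar family with two modes of width $\sigma$, every fixed additive quadratic loss, consistent or not, has worst-case bias of order at least $\min(1,\epsilon/\sigma)$ under $\epsilon$-contamination. For consistent losses, the pool size at which efficiency is recovered is of order $\sigma^{-2}$.

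## 1 Introduction

Generalised Bayesian inference (GBI; Bissiri et al., 2016) replaces the negative log-likelihood by a loss. If the loss is quadratic in the parameter, a Gaussian prior gives a Gaussian posterior and no sampling is needed. This has led to robust closed-form methods for intractable likelihoods (Matsubara et al., 2022), changepoints and Gaussian processes (Altamirano et al., 2023, 2024). Bharti et al. (2026) brought the idea to simulation-based inference. Their method NSM-Bayes-conj fits an exponential-family surrogate to simulations and then updates with weighted score matching. It is fully amortised and has bounded posterior influence.

Bharti et al. identify well-separated modes and discrete data as two limitations of their approach. It is also unclear how much information it discards. These issues could be due to the chosen weight, to score matching, or to conjugacy itself. Results about individual losses cannot distinguish these explanations.

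We therefore study the whole class of exactly consistent quadratic losses. Section 3.1 shows that the class reduces to weighted score matching on the sufficient statistic. Sections 3.2 and 4.1 then divide natural exponential families into three classes.

1. **Gaussian–Wishart families.** Robust additive losses come arbitrarily close to full efficiency.
2. **Other families with a non-singular convolution power.** At each sample size, losses with a given bound on their condition number stay a fixed distance from full efficiency. Pooling more observations closes the gap.
3. **All remaining families, including discrete ones.** No exactly consistent quadratic loss exists at any sample size.

For a scalar parameter, Sections 4.2 and 4.3 quantify the cost of conjugacy in both variance and sensitivity to outliers.

## 2 Background

We work with the surrogate class of Bharti et al., on an arbitrary sample space $\mathcal X$, and suppose that the surrogate is exact. The obstructions below are therefore not caused by training error.

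**Assumption A1.** $\mathbb P_\theta(dx)=\exp(\theta^\top T(x)-\kappa(\theta))\,\mathbb P_0(dx)$, where $T:\mathcal X\to\mathbb R^p$. The law $\nu$ of $T$ under $\mathbb P_0$ is not supported on an affine hyperplane. The region $\Theta$ is a compact neighbourhood of $0$ contained in $\mathcal N:=\operatorname{int}\{\kappa<\infty\}$.

Write $S=\sum_{i=1}^nT(x_i)$, $\nu_n=\nu^{*n}$ and $V_\theta=\nabla^2\kappa(\theta)$. The Fisher information of the sample is $nV_\theta$.

### 2.1 Conjugate Generalised Bayesian Inference

Up to a term free of $\theta$, a quadratic loss for samples of size $n$ has the form
$$\mathcal L(\theta;x_{1:n})=\tfrac12\theta^\top A(x_{1:n})\theta+\theta^\top B(x_{1:n}).$$
With learning rate $\beta>0$, the update adds $\beta A$ to the prior precision. We write $\psi_\theta=A\theta+B$ and $J_\theta=\mathbb E_\theta A$.

**Assumption A2.** $A$ is symmetric and positive semi-definite. For every $\theta\in\Theta$, $A$ and $B$ are square-integrable, $J_\theta\succ0$, and $\mathbb E_\theta\psi_\theta=0$.

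We call such a pair $(A,B)$ a *conjugate loss*. The last condition is Fisher consistency: the true parameter minimises the expected loss. The usual additive losses are sums of conjugate losses with $n=1$.

A conjugate loss is *robust* if $A$ and $B$ are bounded. For additive losses, this is equivalent to boundedness of the Kullback–Leibler posterior influence function used by Bharti et al. Both conditions say that one outlier moves the posterior mean and precision within a bounded set.

Following Godambe (1960), the *efficiency* $\operatorname{eff}(\mathcal L)$ is the largest $\alpha$ such that
$$\alpha\,J_\theta^{-1}\mathbb E_\theta[\psi_\theta\psi_\theta^\top]J_\theta^{-1}\preceq(nV_\theta)^{-1}\qquad\text{for all }\theta\in\Theta .$$
When the loss is summed over many independent blocks of size $n$, this is the worst-case asymptotic efficiency of the posterior mean relative to standard Bayes. Uniformity over $\Theta$ reflects amortisation, since one loss must serve all datasets.

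### 2.2 Score Matching and its Efficiency

For a density $q$ and a weight matrix $W$, the weighted score-matching loss (Hyvärinen, 2005; Barp et al., 2019) is
$$\tfrac12\|W^\top\nabla\log q\|^2+\nabla\cdot(WW^\top\nabla\log q).$$
Parry et al. (2012) characterise proper scoring rules that are assumed to be local. We make no such assumption.

Efficiency at one parameter value amounts to finding a positive semi-definite Stein kernel, which is often possible (Fathi, 2019); see Kume and Walker (2026) for the related choice of weights. For efficiency at all parameter values, the closest result is that of Forbes and Lauritzen (2015). They show that score matching equals maximum likelihood for centred Gaussians whose precision matrices range over a Jordan algebra. Theorem 3 gives a necessary and sufficient condition over all natural exponential families and all conjugate losses. Jordan algebras also appear in the characterisation of Wishart families by their variance function (Casalis, 1991) and in the theory of affine diffusions (Cuchiero et al., 2016).

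The blindness of score matching to separated modes is discussed by Wenliang and Kanagawa (2020). Koehler et al. (2023) relate the efficiency of the unweighted estimator to isoperimetry. Our scalar bounds use their idea of a test function that is constant on each mode, but apply to every conjugate loss.

## 3 Methodology

### 3.1 Conjugacy Forces Score Matching

Given a conjugate loss, let $\bar A(s)=\mathbb E[A\mid S=s]$ and $\bar B(s)=\mathbb E[B\mid S=s]$. By sufficiency, neither depends on $\theta$.

**Theorem 1.** *Suppose A1 and A2 hold. Then $(\bar A,\bar B)$ is a conjugate loss, at least as efficient as $(A,B)$, and robust if $(A,B)$ is. In the sense of distributions,*
$$\nabla\cdot(\bar A\,\nu_n)=\bar B\,\nu_n. \tag{1}$$
*Conversely, (1) implies Fisher consistency for any square-integrable pair. For $\theta\in\Theta$ and every $C^1$ function $g$ such that $g(S)$ and $\nabla g(S)$ are square-integrable,*
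$$\mathbb E_\theta[g(S)\psi_\theta]=-\mathbb E_\theta[A\nabla g(S)]. \tag{2}$$

The proof, in Appendix A.1, is a short converse to the Stein–Hudson identity (Hudson, 1978). If $\nu_n$ has a smooth positive density $h$ and $\bar A$ is smooth, then (1) reads $\bar B=\bar A\nabla\log h+\nabla\cdot\bar A$. This is exactly weighted score matching for the density of $S$, with $WW^\top=\bar A$.

### 3.2 Pooled Score Matching

We next determine when a conjugate loss exists. The law $\nu$ is *spread out* if some $\nu_n$ is not singular with respect to Lebesgue measure.

**Theorem 2.** *Under A1, the following are equivalent.*

*(a) A conjugate loss exists for some $n$.*

*(b) The law $\nu$ is spread out.*

*(c) For all large $n$, there is a robust conjugate loss with $A$ a multiple of the identity and efficiency at least $1-Cn^{-1/3}$, where $C$ depends only on $\nu$ and $\Theta$.*

The proof is in Appendix A.2. For countable $\mathcal X$, condition (b) fails, however the loss combines the observations. The conjugate method for discrete data of Laplante et al. (2025) uses an estimated mass function and is consistent asymptotically. Theorem 2 shows that some relaxation of this kind is necessary.

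The loss in (c) matches scores on one small ball, and is then averaged conditionally on the pooled statistic. The averaging recovers the information in the relative masses of the modes. This mechanism is related to the asymptotic efficiency of minimum-variance unbiased estimators (Portnoy, 1977). Summing over blocks of a fixed size gives any efficiency below one together with bounded influence. The influence bound depends on the block size.

## 4 Robustness and Efficiency

### 4.1 When Conjugacy and Robustness Cost Nothing

A *Euclidean Jordan algebra* is a finite-dimensional real commutative algebra $(\mathcal J,\circ)$ with $k^2\circ(k\circ l)=k\circ(k^2\circ l)$, in which a sum of non-zero squares never vanishes and only $0$ has square $0$. It is a direct sum of simple algebras $\mathcal J_j$, each with an identity $e_j$ and a determinant $\det_j$. Let $\mathcal J_+$ be the interior of its cone of squares. The basic example is the symmetric matrices with $k\circ l=(kl+lk)/2$ (Faraut and Korányi, 1994).

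A *representation* on a Euclidean space $\mathcal W$ is a linear map $\phi$ from $\mathcal J$ to symmetric operators on $\mathcal W$ that preserves squares and the identity.

We call a family *Gaussian–Wishart* if, after an invertible affine change of $T$ and a translation of $\theta$, we can write $\theta=(k,a,y)\in\mathcal J\times\mathcal W\times\mathbb R^l$ and
$$\kappa(k,a,y)=-\sum_j\lambda_j\log\det\nolimits_j(-k_j)+\langle a,\phi(-k)^{-1}a\rangle+\tfrac12\|y\|^2+\text{const} \tag{3}$$
for $-k\in\mathcal J_+$, with $\kappa=\infty$ elsewhere and all $\lambda_j>0$. Factors may be absent. Examples include Gaussians with unknown mean, unknown covariance, or both, and gamma and Wishart laws with known shape.

**Theorem 3.** *Under A1, the following are equivalent.*

*(a) For some $n$, a conjugate loss has efficiency one.*

*(b) For some $n$, there is a sequence of robust conjugate losses whose efficiencies tend to one, and whose matrices $J_\theta$ have condition numbers bounded uniformly over the sequence and over $\Theta$.*

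*(c) The family is Gaussian–Wishart.*

*In that case, (a) and (b) hold with $n=1$. If instead $T$ is bounded, then for each $n$ the supremum of the efficiency over all conjugate losses is below one, with no restriction on condition numbers.*

The proof is in Appendix A.3. The conditioning requirement has a Bayesian meaning. The posterior precision is asymptotically proportional to $J_\theta$, whereas that of standard Bayes is proportional to $V_\theta$. Without the requirement, no learning rate keeps the two within a bounded factor.

The last assertion covers the tanh networks used by Bharti et al. For those families, neither a different weight nor a different additive conjugate loss can make the inefficiency arbitrarily small across $\Theta$.

### 4.2 The Cost of Conjugacy for a Scalar Parameter

Let $p=n=1$ and $\Theta=[-r,r]$. For $q\in\{1,2\}$, with conjugate exponent $q'$, define
$$\gamma_q=\inf_{(A,B)}\ \sup_{\theta\in\Theta}\frac{\|\psi_\theta\|_{L^{q'}(\mathbb P_\theta)}}{J_\theta},\qquad K_q=\inf_{g\in C^1}\Big\{\|t-g(t)\|_{L^q(\nu)}+\frac1r\|g'\|_{L^q(\nu)}\Big\},$$
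where the first infimum is over conjugate losses. Thus $\gamma_1$ is the best attainable gross-error sensitivity, and $\gamma_2$ the best asymptotic standard deviation.

**Theorem 4.** *Suppose A1 holds with $p=1$, $|T|\le1$ and $r\le1$. Then $c/K_q\le\gamma_q\le C/K_q$ for $q=1,2$, with absolute constants $c,C>0$.*

The proof is in Appendix A.4. Without conjugacy, the optimal values at $\theta=0$ are given by the same expression with $g$ restricted to constants. If $\inf_c\|g-c\|_q\le C_q\|g'\|_q$ for all $g$, the triangle inequality shows that conjugacy costs at most a factor of order $\max(1,rC_q)$. This hypothesis is a Cheeger inequality for $q=1$ and a Poincaré inequality for $q=2$. With separated modes, a step function makes both terms of $K_q$ small.

### 4.3 Well-separated Modes

We now ask whether giving up exact consistency, or pooling observations, removes this cost. Consider
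$$\mathbb P_0=\tfrac12N(-1,\sigma^2)+\tfrac12N(1,\sigma^2),\qquad T(x)=x,\qquad\Theta=[-1,1],\qquad 0<\sigma\le1 .$$
For an additive loss and data from $\mathbb P$, the posterior concentrates at $\hat\theta(\mathbb P)=-\mathbb E_{\mathbb P}B/\mathbb E_{\mathbb P}A$.

**Theorem 5.** *For this family, there are absolute constants $c,C>0$ such that the following hold.*

*(a) Let $A\ge0$ and $B$ be any functions of one observation that are integrable, with $J_\theta>0$, for all $\theta\in\Theta$. Fisher consistency is not assumed. For $0<\epsilon\le1/2$,*
$$\sup_{\theta\in\Theta,\;x\in\mathbb R}\big|\hat\theta\big((1-\epsilon)\mathbb P_\theta+\epsilon\delta_x\big)-\theta\big|\ge c\min(1,\epsilon/\sigma).$$

*(b) Every conjugate loss for samples of size $n$ has efficiency at most $C\big(\sigma^2+\exp(-c/(n\sigma^2))\big)$.*

*(c) If $\sigma\to0$ and $n\sigma^2\to\infty$, there are robust conjugate losses whose efficiencies tend to one.*

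The proof is in Appendix A.5. For comparison with (a), inverting the proportion of positive observations gives bias $O(\epsilon)$ uniformly in $\sigma$.

Unweighted score matching has efficiency at least $\sigma^2/2$, because $V_\theta\le2$ and the location Fisher information is at most $\sigma^{-2}$. For small $\sigma$, part (b) shows that no conjugate loss improves on this by more than a constant factor while $n\le c\sigma^{-2}/\log(1/\sigma)$. Together, (b) and (c) place the transition from zero to full efficiency at $n\asymp\sigma^{-2}$.

## 5 Conclusion

We characterised the natural exponential families that admit an exactly consistent quadratic loss, and those for which robust, well-conditioned losses are arbitrarily close to efficient. The difficulties of score-matching Bayes with discrete data and separated modes are already forced by Gaussian conjugacy. Pooling removes the second difficulty, but not the first.

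The results concern the natural parameter. In the mean parameter, squared error is always a quadratic consistent loss. Losses that are consistent only asymptotically, such as those with weights estimated from the observed data, fall outside A2. We have not classified the families for which losses with unbounded condition numbers approach full efficiency, and we have not analysed the cost of learning the pooled loss from simulations.

# Supplementary Materials

## A Proofs

Constants $c,C$ may change from line to line.

### A.1 Proof of Theorem 1

Conditioning preserves $J_\theta$, positivity, boundedness and Fisher consistency. It can only decrease the covariance of $\psi_\theta$.

The function $z\mapsto\int\exp(z^\top s)(\bar Az+\bar B)\,d\nu_n$ is holomorphic on the tube over a ball around $0$, and vanishes at its real points. It therefore vanishes on $i\mathbb R^p$. There it is the Fourier transform of $\bar B\nu_n-\nabla\cdot(\bar A\nu_n)$, which proves (1). This step does not use $J_\theta\succ0$.

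Conversely, test (1) against $\chi(s/R)g(s)\exp(\theta^\top s)$, where $\chi$ is a smooth compactly supported cutoff equal to one near $0$. Dominated convergence as $R\to\infty$ gives (2). Taking $g=1$ gives Fisher consistency. ∎

Taking $g$ linear in (2) gives a decomposition used below:
$$\psi_\theta=-J_\theta(nV_\theta)^{-1}(S-\mathbb E_\theta S)+R_\theta, \tag{4}$$
where $R_\theta$ is orthogonal to affine functions of $S$. Hence $\operatorname{eff}\ge\alpha$ if and only if
$$\mathbb E_\theta R_\theta R_\theta^\top\preceq(\alpha^{-1}-1)J_\theta(nV_\theta)^{-1}J_\theta\qquad\text{on }\Theta.$$

### A.2 Proof of Theorem 2

Clearly (c) implies (a).

**(a) implies (b).** The entries of $\mathbf A=\bar A\nu_n$ and $\mathbf B=\bar B\nu_n$ lie in the commutative algebra of finite signed measures under convolution. Let $D$ and $\mathbf C$ be the determinant and adjugate of $\mathbf A$ in this algebra, so that $\sum_i\mathbf C_{ki}*\mathbf A_{ij}=\delta_{kj}D$. By (1),
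$$\partial_kD=\sum_{i,j}\mathbf C_{ki}*\partial_j\mathbf A_{ij}=\sum_i\mathbf C_{ki}*\mathbf B_i .$$
All first derivatives of $D$ are thus finite measures. It follows that $D$ is Lipschitz under translations in total variation. It is then the total-variation limit of its mollifications, so it is absolutely continuous.

Also $D(\mathbb R^p)=\det J_0\ne0$ and $D\ll\nu_{np}$. Hence $\nu_{np}$ is not singular.

**(b) implies (c).** The convolution of two bounded integrable functions is continuous. Some $\nu_m$ therefore dominates a positive multiple of Lebesgue measure on a ball. Choose a non-zero smooth $\zeta$, compactly supported in that ball and small enough that $\rho=\zeta^2$ satisfies $(\rho+\|\nabla\rho\|)\,ds\le\nu_m$.

Let $a$ and $b$ be the densities of $\rho\,ds$ and $\nabla\rho\,ds$ with respect to $\nu_m$. Both are bounded by one, and $(aI,b)$ satisfies (1). The number $j_\theta=\mathbb E_\theta a$ is bounded away from zero on $\Theta$.

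Form $N=\lfloor n/m\rfloor$ blocks of size $m$, with statistics $Y_1,\dots,Y_N$ and total $Y$. Define
$$A=\mathbb E[a(Y_1)\mid Y]\,I,\qquad B=\mathbb E[b(Y_1)\mid Y].$$
This is a robust conjugate loss with $J_\theta=j_\theta I$. Let $R(Y_1)$ be the remainder in (4) for the pair $(aI,b)$. Its moments are bounded uniformly on $\Theta$. By exchangeability,
$$\psi_\theta=-j_\theta(NmV_\theta)^{-1}(Y-\mathbb E_\theta Y)+\bar R,\qquad \bar R=\mathbb E[R(Y_1)\mid Y].$$
Since $\bar R$ is also the conditional expectation of $N^{-1}\sum_iR(Y_i)$, we have $\|\bar R\|_4\le CN^{-1/2}$.

We next bound $\|\bar R\|_1$. Under $\mathbb P_\theta$, the law of $Y_i$ is a mixture that gives weight $j_\theta$ to the density $\rho_\theta\propto\rho(s)\exp(\theta^\top s)$. As $\rho=\zeta^2$, this density has bounded location Fisher information. The score of $\rho_\theta^{*M}$ is a conditional expectation of an average of $M$ independent centred scores. Consequently
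$$\|\nabla\rho_\theta^{*M}\|_1\le CM^{-1/2},\qquad\|\nabla^2\rho_\theta^{*2M}\|_1\le C/M .$$

Except with probability $C\exp(-cN)$, at least $cN$ of $Y_2,\dots,Y_N$ come from this mixture component. For any measurable $g$ with $|g|\le1$, we can therefore write
$$G(y):=\mathbb E_\theta\, g(y+Y_2+\dots+Y_N)=G_1(y)+G_2(y),$$
where $\|\nabla^2G_1\|_\infty\le C/N$ and $\|G_2\|_\infty\le C\exp(-cN)$. Since $R$ is orthogonal to affine functions, Taylor's theorem gives
$$\|\mathbb E_\theta[\bar R\,g(Y)]\|=\|\mathbb E_\theta[R(Y_1)G(Y_1)]\|\le C/N .$$
Thus $\|\bar R\|_1\le C/N$, and
$$\|\bar R\|_2\le\|\bar R\|_1^{1/3}\|\bar R\|_4^{2/3}\le CN^{-2/3}.$$
The linear part of $\psi_\theta$ has covariance of order $1/N$, and $Nm/n=1-O(1/n)$. The efficiency is therefore at least $1-Cn^{-1/3}$. ∎

### A.3 Proof of Theorem 3

#### A.3.1 Equivalence of (a) and (b)

Suppose (a) holds. By (4), each $\psi_\theta$ is affine in $S$, so $A$ and $B$ are affine in $S$. With $\chi_R(s)=\chi(s/R)$ and $0\le\chi\le1$, the pairs
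$$(\chi_RA,\ \chi_RB+A\nabla\chi_R)$$
are bounded and satisfy (1). They converge to $(A,B)$ in $L^2(\mathbb P_\theta)$, uniformly on $\Theta$. This proves (b) with the same $n$.

Now take any conjugate losses $(A^j,B^j)$ with efficiencies tending to one. Choose a ball $U\subset\Theta$ around $0$ so small that $2\theta-\theta'\in\mathcal N$ for all $\theta,\theta'\in U$. By Cauchy–Schwarz, convergence in $L^2(\mathbb P_{\theta'})$ then implies convergence in $L^1(\mathbb P_\theta)$.

Fix affinely independent $\theta_0,\dots,\theta_p\in U$. Rescale each loss so that $\max_i\|J^j_{\theta_i}\|=1$, and pass to a subsequence along which these matrices converge. By (4), each $\psi^j_{\theta_i}$ converges in $L^2(\mathbb P_{\theta_i})$ to an affine function of $S$.

The entries of $A^j$ and $B^j$ are fixed linear combinations of the entries of the $\psi^j_{\theta_i}$. They therefore converge in $L^1(\mathbb P_\theta)$, for every $\theta\in U$, to an affine pair $(A,B)$ with $A\succeq0$ and $A\ne0$. This pair is Fisher consistent on $U$, hence on $\mathcal N$ by analyticity, and it satisfies (1).

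If the condition numbers are bounded, then $J_{\theta_i}\succ0$ for some $i$. The measures $\mathbb P_\theta$ are equivalent, so $J_\theta\succ0$ for all $\theta$. The limit is affine, so it has efficiency one.

#### A.3.2 Gaussian–Wishart families satisfy (a)

Give $\mathcal J$ its trace inner product, and write $t=(s,w,z)$ for the variable dual to $(k,a,y)$. Define $Q(w)\in\mathcal J$ by $\langle Q(w),k\rangle=\frac14\langle w,\phi(k)w\rangle$. Put $\lambda=\sum_j\lambda_je_j$ and
$$\theta^\top A(t)\theta=\langle s,k^2\rangle+\langle w,\phi(k)a\rangle+\|a\|^2+\|y\|^2,\qquad B(t)=(\lambda,0,-z). \tag{5}$$
Minimising over $a$, and using self-duality of the cone, shows that $A(t)\succ0$ exactly when $s-Q(w)\in\mathcal J_+$.

By (3), the mean $t=\nabla\kappa(\theta)$ satisfies
$$w=2\phi(-k)^{-1}a,\qquad s-Q(w)=\lambda\circ(-k)^{-1},\qquad z=y.$$
Substitution gives $A(t)\succ0$ and $A(t)\theta+B(t)=0$. The domain of $\kappa$ is open, so the means fill the interior of the convex support (Barndorff-Nielsen, 1978, Theorem 9.2). Hence $A(T)\succeq0$ almost surely. This is an affine conjugate loss with $n=1$, and it has efficiency one.

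#### A.3.3 A lemma on cones

The following identity is known from the automorphism theory of tube domains (Kaup et al., 1970). Using it to obtain the Jordan identity is the idea behind the Tits–Kantor–Koecher construction. We include a direct proof.

**Lemma 1.** *Let $\mathcal K$ be a closed pointed convex cone with non-empty interior, and let $\mathfrak g$ be the Lie algebra of its linear automorphism group. Let $q_1,q_2$ be symmetric bilinear maps with $q_i(u,\cdot)\in\mathfrak g$ for all $u$. Then $q_1(u,q_2(u,u))=q_2(u,q_1(u,u))$.*

*Proof.* On the interior of $\mathcal K$, the function $\Phi(u)=\log\int_{\mathcal K^*}\exp(-\langle t,u\rangle)\,dt$ has positive definite Hessian. For $X\in\mathfrak g$, a change of variables gives $\Phi'(u)[Xu]=-\operatorname{tr}X$. Differentiating once and twice, with all derivatives evaluated at $u$,
$$\Phi''[Xu,z]+\Phi'[Xz]=0,\qquad\Phi'''[Xu,y,z]+\Phi''[Xy,z]+\Phi''[Xz,y]=0 .$$
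The first identity, with $X=q_1(y,\cdot)$, shows that $\Phi''[q_1(u,y),z]$ is symmetric in $y$ and $z$. The second, with $X=q_1(u,\cdot)$ and $y=q_2(u,u)$, then gives
$$\Phi'''[q_1(u,u),q_2(u,u),z]=-2\,\Phi''[q_1(u,q_2(u,u)),z].$$
The left side is unchanged when $q_1$ and $q_2$ are exchanged. The claim follows for interior $u$, and extends to all $u$ because it is polynomial. ∎

#### A.3.4 Condition (a) implies (c)

The class (3) is closed under multiplying $\kappa$ by a positive number, after rescaling $a$ and $y$. We may therefore replace $T$ by $S$ and assume $n=1$. By A.3.1, $A$ and $B$ are affine.

Let $\Omega$ be the interior of the convex support of $\nu$. It is also the interior of the domain of the Legendre transform $\kappa^*$. For $v\in\mathbb R^p$, let $\xi_v(t)=A(t)v$, which we also regard as a derivative acting on functions. Its flow $F_\tau$ consists of affine maps.

**Step 1: the flows preserve the family.** For $g\in C_c^\infty$, put
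$$g_\tau(t)=g(F_\tau t)\exp\Big(\int_0^\tau v^\top B(F_ut)\,du\Big).$$
Then $\partial_\tau g_\tau=\xi_vg_\tau+(v^\top B)g_\tau$. By (1), $\int g_\tau\,d\nu$ is constant in $\tau$. The exponent is affine in $t$, so $F_\tau$ permutes the exponential tilts of $\nu$ by an affine map of $\theta$. In particular, it preserves $\Omega$ and the set of means $\nabla\kappa(\mathcal N)$.

The affine matrix $A$ is positive semi-definite on $\Omega$ and positive definite at a mean. Hence:

**(P1)** $A\succ0$ on $\Omega$, and the flow of every $\xi_v$ preserves $\Omega$.

Under the group generated by these flows, any point where $A\succ0$ has an open orbit. Thus (P1) implies that $\Omega$ is a single orbit and that $A$ is singular on $\partial\Omega$. By convexity, $\Omega=\{A\succ0\}$.

Every point of $\Omega$ is now a mean, and Fisher consistency reads $A\nabla\kappa^*=-B$ on $\Omega$. In particular:

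**(P2)** $\xi_v\kappa^*$ is affine for every $v$.

**Step 2: splitting off a Gaussian factor.** Let $N$ be the space of directions of lines contained in $\Omega$. An affine matrix that is positive semi-definite on a whole line is constant on it. So $A$ is constant along $N$.

It follows that $\nabla\kappa^*=-A^{-1}B$ and its derivative $\nabla^2\kappa^*$ are affine along $N$. The Hessian is positive definite, so it too is constant along $N$. By symmetry of third derivatives, $\nabla^2\kappa^*(t)v$ is independent of $t$ for each $v\in N$.

Choose the complement of $N$ that is orthogonal for this Hessian. In suitable coordinates, and after translating $\theta$,$$\Omega=\Omega'\times N,\qquad\kappa^*(t',z)=\kappa_1^*(t')+\tfrac12\|z\|^2 .$$
The upper-left block of $A$ satisfies (P1) on $\Omega'$, since its flows are projections of the original flows. Setting $z=0$ gives (P2) for $\kappa_1^*$. The remaining steps use only (P1), (P2) and strict convexity. We may thus assume that $\Omega$ contains no line.

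**Step 3: the Jordan identity.** On the space $\mathcal A$ of affine functions, define the commutative product
$$f\circ g=\nabla f^\top A\,\nabla g,\qquad L_fg=f\circ g .$$
The cone $\mathcal K=\{f\in\mathcal A:f\ge0\text{ on }\Omega\}$ is closed and pointed. It has non-empty interior because $\Omega$ contains no line. The map $\exp(\tau L_f)$ is composition with the flow of $\xi_{\nabla f}$, so $L_f\in\mathfrak g$.

In this step, write the product as juxtaposition, with $u^3=uu^2$. Fix $v\in\mathcal A$ and set
$$q_1(u,w)=uw,\qquad q_2(u,w)=u(vw)+w(vu)-v(uw).$$
Then $q_2(u,\cdot)=[L_u,L_v]+L_{uv}\in\mathfrak g$. Lemma 1 gives
$$2u(u(uv))+vu^3=2u(u^2v)+u^2(uv). \tag{6}$$
Taking $v=u$ gives $uu^3=u^2u^2$. Differentiating this identity in direction $v$ gives
$$2u(u(uv))+vu^3=4u^2(uv)-u(u^2v).$$
Comparison with (6) yields $u(u^2v)=u^2(uv)$. Hence $\mathcal A$ is a Jordan algebra.

**Step 4: the structure of the algebra.** We use the following standard facts about finite-dimensional real Jordan algebras (Jacobson, 1968).

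- There is a largest nil ideal $\mathcal R$, and $L_f$ is nilpotent for $f\in\mathcal R$.
- The quotient $\mathcal A/\mathcal R$ has an identity, which lifts to an idempotent $e\in\mathcal A$. We take $e=0$ if $\mathcal A=\mathcal R$.
- The eigenspaces of $L_e$ give the Peirce decomposition $\mathcal A=\mathcal A_1\oplus\mathcal A_{1/2}\oplus\mathcal A_0$, with $\mathcal A_{1/2}\oplus\mathcal A_0\subset\mathcal R$.
- $\mathcal A_1$ is a subalgebra, and $\mathcal A_1\circ\mathcal A_0=0$. For $k\in\mathcal A_1$, the operator $\phi(k)=2L_k$ preserves $\mathcal A_{1/2}$ and satisfies $\phi(k^2)=\phi(k)^2$ there.

Let $f\in\mathcal R$ and $g=f\circ f$. Along the flow of $\xi_{\nabla g}$ in $\Omega$, the value of $g$ is polynomial in time, because $L_g$ is nilpotent. It is also non-negative and non-decreasing on the whole time axis. It is therefore constant, so $g\circ g=0$ and $\nabla g=0$. By polarisation, all products of two elements of $\mathcal R$ are constant functions.

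For $f\in\mathcal A_0$, every product $f\circ g$ is now constant, so $\xi_{\nabla f}$ is a constant vector field. Its flow preserves $\Omega$, which contains no line, so $\nabla f=0$. Thus $\mathcal A_0$ consists exactly of the constants.

A sum of squares in $\mathcal A$ vanishes only if each element squared is constant. So $\mathcal J:=\mathcal A_1$ is a Euclidean Jordan algebra. On $\mathcal W:=\mathcal A_{1/2}$, the constant $\langle a,b\rangle:=a\circ b$ is an inner product.

The linearised Jordan identity is
$$[L_u,L_{v\circ w}]+[L_v,L_{w\circ u}]+[L_w,L_{u\circ v}]=0 .$$
Take $(u,v,w)=(e,k,a)$ with $k\in\mathcal J$ and $a\in\mathcal W$, and apply it to $b\in\mathcal W$. This gives $(k\circ a)\circ b=a\circ(k\circ b)$. So $\phi(k)$ is symmetric, and $\phi$ is a representation.

Choose affine coordinates $t=(s,w)$ in which the functions $k\in\mathcal J$ and $a\in\mathcal W$ are $\langle s,k\rangle$ and $\langle w,a\rangle$. Expanding $(k+a)\circ(k+a)$ shows that $A$ has the form (5), without $y$. Hence $\Omega=\{m\in\mathcal J_+\}$, where $m=s-Q(w)$.

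**Step 5: recovering $\kappa$.** In the coordinates $(m,w)$, the vector fields are
$$\xi_k=\big(k\circ m,\ \tfrac12\phi(k)w\big),\qquad\xi_a=(0,a).$$
By (P2), $\xi_e\kappa^*=f_1+f_{1/2}+\text{const}$, with $f_1\in\mathcal J$ and $f_{1/2}\in\mathcal W$. Subtract $f_1+2f_{1/2}$ from $\kappa^*$, which is a translation of $\theta$. Then $\xi_e\kappa^*$ is constant.

We have $[\xi_e,\xi_a]=-\frac12\xi_a$ and $[\xi_e,\xi_k]=0$. The affine functions $\xi_a\kappa^*$ and $\xi_k\kappa^*$ therefore lie in the eigenspaces of $L_e$ for $-\frac12$ and $0$ respectively. The first vanishes, and the second is a constant, which we write as $-\langle\lambda,k\rangle$. So $\kappa^*$ depends only on $m$, and
$$m\circ\nabla\kappa^*(m)=-\lambda. \tag{7}$$

Since each $\xi_k\kappa^*$ is constant, $[\xi_k,\xi_l]\kappa^*=0$. Equivalently,
$$\langle\nabla\kappa^*(m),[L_k,L_l]m\rangle=0\qquad(k,l\in\mathcal J).$$
Differentiate at $m=e$, using $[L_k,L_l]e=0$ and $\nabla\kappa^*(e)=-\lambda$. Multiplication operators on $\mathcal J$ are symmetric, so we obtain $[L_k,L_l]\lambda=0$. This says that $L_kL_\lambda=L_{k\circ\lambda}$. Taking transposes shows that $L_\lambda$ commutes with every $L_k$.

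The eigenspaces of $L_\lambda$ are thus ideals, and $\lambda=\sum_j\lambda_je_j$. As $L_m$ is invertible for $m\in\mathcal J_+$, equation (7) integrates to
$$\kappa^*(s,w)=-\sum_j\lambda_j\log\det\nolimits_j\big(s-Q(w)\big)_j+\text{const}.$$
Strict convexity gives $\lambda_j>0$. Finally, $\kappa$ is closed and convex, so $\kappa=\kappa^{**}$. Maximising separately over $m$ and $w$, and restoring the Gaussian factor from Step 2, gives (3).

#### A.3.5 Bounded statistics

Suppose that $T$ is bounded and that efficiencies tend to one for some fixed $n$. Section A.3.1 gives a non-zero affine $A\succeq0$ and an affine $B$ satisfying (1). The first paragraph of Step 1 does not need invertibility of $A$. Each flow $F_\tau$ therefore preserves the convex support of $\nu_n$, which is a compact convex body.

The affine automorphisms of a convex body form a compact group. So $F_{\tau_j}$ tends to the identity along some sequence $\tau_j\to\infty$. The function $v^\top F_\tau t$ has derivative $v^\top A(F_\tau t)v\ge0$, and must then be constant. As $v$ was arbitrary, $A=0$, a contradiction. ∎

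### A.4 Proof of Theorem 4

All likelihood ratios $d\mathbb P_\theta/d\mathbb P_0$ lie in $[e^{-2},e^2]$. Up to absolute constants, the supremum defining $\gamma_q$ therefore equals $M/J_0$, where
$$M=\max\big(\|B\|_{q'},\ r\|A\|_{q'}\big)$$
and the norms are taken under $\mathbb P_0$. By (2), for every $g\in C^1$,
$$J_0=-\mathbb E_0[B(T-g(T))]+\mathbb E_0[Ag'(T)].$$
Hölder's inequality gives $J_0\le MK_q$. This proves the lower bound, and shows that no conjugate loss with $M<\infty$ exists if $K_q=0$.

Suppose $K_q>0$, and give $L^q(\nu)^2$ the norm $\|u\|_q+\|w\|_q/r$. The distance from $(t,0)$ to the subspace $\{(g,g'):g\in C^1\}$ is $K_q$. By Hahn–Banach, there is a functional
$$(u,w)\mapsto-\int(Bu+Aw)\,d\nu$$
with $M\le1$ that vanishes on this subspace and equals $K_q$ at $(t,0)$. Its vanishing is precisely (1), and taking $g(t)=t$ gives $\int A\,d\nu=K_q$.

It remains to make $A$ non-negative. By (1), $A\nu=f\,dt$ for a function $f$ of bounded variation with derivative $B\nu$. The derivative of $|f|$ is dominated, as a measure, by $|B|\nu$. It thus equals $\tilde B\nu$ with $|\tilde B|\le|B|$. The pair $(|A|,\tilde B)$ is a conjugate loss with $M\le1$ and $J_0\ge K_q$. ∎

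### A.5 Proof of Theorem 5

Here $\mathbb P_\theta=\sum_\pm\pi^\pm_\theta N(\pm1+\sigma^2\theta,\sigma^2)$, where $\pi^\pm_\theta=e^{\pm\theta}/(2\cosh\theta)$. Also $V_\theta=\operatorname{sech}^2\theta+\sigma^2$.

**Part (a).** Let $\delta$ be the supremum. We may assume $\delta\le1/2$, and rescale so that $\sup_\Theta J_\theta=1$. For all $\theta$ and $x$,
$$|(1-\epsilon)\mathbb E_\theta\psi_\theta+\epsilon\psi_\theta(x)|\le\delta\big((1-\epsilon)J_\theta+\epsilon A(x)\big).$$
Averaging over $x\sim\mathbb P_\theta$ gives $|\mathbb E_\theta\psi_\theta|\le\delta$. Consequently
$$|\psi_\theta(x)|\le2\delta/\epsilon+\delta A(x).$$
Since $2A=\psi_1-\psi_{-1}$ and $B=\psi_0$, both $A$ and $|B|$ are at most $4\delta/\epsilon$.

Let $a_\pm,b_\pm$ be the expectations of $A,B$ under $N(\pm1,\sigma^2)$. Shifting either component by $\sigma^2\theta$ changes it by at most $\sigma$ in total variation. Therefore
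$$\Big|\sum_\pm\pi_\theta^\pm(a_\pm\theta+b_\pm)\Big|\le\delta+C\sigma\delta/\epsilon\qquad(\theta\in[-1,1]).$$
The four functions $\pi_\theta^\pm$ and $\theta\pi_\theta^\pm$ are linearly independent and do not involve $\sigma$. Hence $a_\pm\le C\delta(1+\sigma/\epsilon)$. Finally,
$$1=\sup_\Theta J_\theta\le\max(a_+,a_-)+C\sigma\delta/\epsilon\le C\delta(1+\sigma/\epsilon),$$
which proves (a).

**Part (b).** Put $\tau=n\sigma^2$. Efficiency is at most one, so we may assume $\tau\le1/4$. Under $\mathbb P_\theta$,
$$S=L+\tau\theta+\sqrt\tau Z,$$
where $L\in n+2\mathbb Z$ and $Z$ is an independent standard normal variable.

Let $g$ be a smooth periodic staircase with $|g'|\le C$ that equals $l$ on $[l-\frac12,l+\frac12]$ for each $l\in n+2\mathbb Z$. Uniformly on $\Theta$,
$$\|S-g(S)\|_2\le C\sqrt\tau,\qquad\|g'(S)\|_4\le Ce^{-c/\tau}.$$

Let the loss have efficiency $\alpha>0$. Label $\{\theta,\theta'\}=\{0,n^{-1/2}\}$ so that $J_\theta\ge J_{\theta'}$. Then
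$$\max\big(\|\psi_\theta\|_{L^2(\mathbb P_\theta)},\ \|\psi_{\theta'}\|_{L^2(\mathbb P_{\theta'})}\big)\le CJ_\theta/\sqrt{\alpha n}.$$
Since $\kappa''\le2$, the sample likelihood ratio of $\theta$ to $\theta'$ has bounded $L^4(\mathbb P_{\theta'})$ norm. Using $A=\sqrt n\,|\psi_\theta-\psi_{\theta'}|$ and Hölder's inequality, we get
$$\mathbb E_\theta|Ag'(S)|\le CJ_\theta\,\alpha^{-1/2}e^{-c/\tau}.$$
By (2),
$$J_\theta=-\mathbb E_\theta[\psi_\theta(S-g(S))]+\mathbb E_\theta[Ag'(S)]\le CJ_\theta\,\alpha^{-1/2}\big(\sigma+e^{-c/\tau}\big).$$
Rearranging and squaring proves (b).

**Part (c).** Fix $\delta\in(0,1/2)$, and let $\varphi_\tau$ be the $N(0,\tau)$ density. By Poisson summation, there is a $\tau_0$ such that
$$\omega(z):=2\sum_{l\in n+2\mathbb Z}\varphi_\tau(z-l)\in[1-\delta,1+\delta]\qquad\text{for all }z,\ n\text{ and }\tau\ge\tau_0 .$$

First take $n=\lceil\tau_0/\sigma^2\rceil$ and let $\sigma\to0$, so that $\tau=n\sigma^2\to\tau_0$. The density of $\nu_n$ is $h(s)=\sum_l\mathbb P_0(L=l)\varphi_\tau(s-l)$. Write $u=s/n$, $\vartheta=\operatorname{artanh}u$ and $I(u)=\int_0^u\operatorname{artanh}v\,dv$. Define
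$$f(s)=\frac{\exp(-nI(u)+\tau\vartheta^2/2)}{\sqrt{2\pi n(1-u^2)}} .$$

For $|u|\le0.9$ and bounded $|s-l|$, Stirling's formula gives, uniformly,
$$\mathbb P_0(L=l)\,\varphi_\tau(s-l)=2f(s)\,\varphi_\tau(s-l-\tau\vartheta)\,(1+o(1)).$$
By convexity of $I$, a constant multiple of $f(s)\varphi_\tau(s-l-\tau\vartheta)$ bounds every term with $|l|\le0.95n$. The other terms total $O(e^{-c'n^2})=o(f(s))$, with $c'>0$ depending on $\tau_0$. Thus, uniformly for $|u|\le0.9$,
$$h(s)=f(s)\big(\omega(s-\tau\vartheta)+o(1)\big).$$

Let $\chi(u)\in[0,1]$ be smooth, equal to one on $[-0.8,0.8]$ and supported in $(-0.9,0.9)$. Set
$$A=\frac{\chi f}{h},\qquad B=\frac{\partial_s(\chi f)}{h}.$$
This pair is bounded and satisfies (1). Since $\partial_s\log f=-\vartheta+O(1/n)$, we have $\psi_\theta=A(\theta-\vartheta)+O(1/n)$, where the first term is read as zero off the support of $\chi$.

For $\theta\in\Theta$, the variable $u$ has mean $\tanh\theta+O(1/n)$, variance $V_\theta/n$, and fourth central moment $O(n^{-2})$. Moreover $\tanh1<0.8$. A Taylor expansion gives, uniformly on $\Theta$,
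$$J_\theta\ge\frac1{1+\delta}-o(1),\qquad nV_\theta\,\mathbb E_\theta\psi_\theta^2\le\frac1{(1-\delta)^2}+o(1).$$
The efficiency is therefore at least $\big((1-\delta)/(1+\delta)\big)^2-o(1)$.

If $n\sigma^2\to\infty$, sum this loss over disjoint blocks of size $\lceil\tau_0/\sigma^2\rceil$. A vanishing fraction of the observations is unused, so the same bound holds. Since $\delta$ was arbitrary, (c) follows. ∎
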